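# Arbitrary Sums of Ridge Functions and the Decay of Multilinear Oscillatory Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral $\int e^{2\pi i\lambda\Phi}\prod_{j=1}^m (f_j\circ\pi_j)\,\eta$, where $\Phi$ is real analytic on $\mathbb R^n$, $\eta$ is a smooth cutoff, and the $\pi_j$ are linear maps of any number and any ranks. We prove that it decays like a power of $\lambda$ for every $\eta$, uniformly over $|f_j|\le1$, if and only if $\Phi$ is not of the form $\sum g_j\circ\pi_j$ with arbitrary, possibly nonmeasurable, $g_j$. For polynomial phases and maps with algebraic entries, this condition is ordinary nondegeneracy. In that case a question of Christ, Li, Tao and Thiele therefore has a positive answer. The assumption on the entries cannot be dropped.

## 1. INTRODUCTION

A (generalized) ridge function on $\mathbb R^n$ is a function $g\circ\pi$, where $\pi:\mathbb R^n\to\mathbb R^r$ is linear and onto. For $r=1$ this is the familiar $g(\mathbf a\cdot\mathbf x)$. Let $\Pi=\{\pi_1,\dots,\pi_m\}$, $m\ge1$, be such maps, of ranks $r_1,\dots,r_m$. Two linear spaces are associated with $\Pi$. The first is
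$$\mathcal R(\Pi)=\Big\{\sum_{j=1}^m g_j\circ\pi_j:\ g_j\in C(\mathbb R^{r_j})\Big\}.$$
The second is
$$\mathcal W(\Pi)=\Big\{\sum_{j=1}^m g_j\circ\pi_j:\ g_j:\mathbb R^{r_j}\to\mathbb R\ \text{arbitrary}\Big\}.$$

For maps of rank one, Buhmann and Pinkus [3] asked how a sum of ridge functions can be recognized. They also asked whether a smooth member of $\mathcal W(\Pi)$ always has a smooth representation; see also [15]. Aliev and Ismailov [2] showed that it does, up to a polynomial. Aliev [1] recently found a polynomial in $\mathcal W(\Pi)\setminus\mathcal R(\Pi)$.

The recognition problem has a quantitative form in harmonic analysis. Write $e(t)=e^{2\pi it}$ and
$$I(\Phi;f_1,\dots,f_m)=\int_{\mathbb R^n}e(\Phi(x))\prod_{j=1}^m f_j(\pi_jx)\,\eta(x)\,dx,\tag{1.1}$$
where $\eta\in C_c^\infty(\mathbb R^n)$ and the $f_j$ are measurable with $|f_j|\le1$. If $\Phi\in\mathcal R(\Pi)$, the $f_j$ can cancel the oscillation completely. A polynomial is called *nondegenerate* if it is not of the form $\sum p_j\circ\pi_j$ with polynomials $p_j$. Christ, Li, Tao and Thiele [6] asked whether a nondegenerate polynomial $P$ always satisfies $|I(\lambda P;f_1,\dots,f_m)|\le C|\lambda|^{-\varepsilon}$ for some $\varepsilon>0$.

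They proved this when all $r_j=n-1$, and for fewer than $2n$ maps of rank one in general position. They also proved it when $\prod_jD_{v_j}P\ne0$ for some $v_j\in\ker\pi_j$. (These are the operators used in [3] to identify ridge functions.) Further cases are treated in [5, 7, 9], and certain smooth phases in [11]. For arbitrary maps with rational entries, Christ [4] showed that the measures of the associated sublevel sets tend to zero. His proof gives neither a power bound nor decay of (1.1). The closest result in combinatorics is Manners' polynomial bound for true complexity [14], which concerns pairwise independent forms of rank one over a finite field.

In this paper we determine when power decay holds, for every $\Pi$ and every real analytic phase. The obstruction is the space $\mathcal W(\Pi)$. The main work is to prove decay when the ranks are arbitrary. The functions $f_j\circ\pi_j$ may then share variables, and factors depending on shared variables can be moved freely from one $f_j$ to another. Thus the individual $f_j$ need have no polynomial structure at all. We do not estimate the best exponent $\varepsilon$.

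In Section 2 we state the results and reduce them to a single inequality. Section 3 fixes the language of the proof. Sections 4 and 5 prove the inequality by induction on the largest rank.

We use box norms as in Gowers [10], and dual functions and their behavior under translation as in Tao [17]. The repeated replacement of a function by a dual function is called stashing in [14]. The idea of placing a desired configuration inside a large symmetric one, most of which is switched off, also appears there. What is new here is that the switching is allowed to leave errors of lower complexity. A symmetrization shows that these errors cannot absorb the phase.

## 2. CYCLES AND DECAY

A *cycle* for $\Pi$ is a finitely supported measure $\mu$ with integer masses whose image under each $\pi_j$ is zero. Translates and dilates of cycles are cycles. By linear algebra (compare [4, 12]),
$$\Phi\in\mathcal W(\Pi)\iff\mu(\Phi)=0\text{ for every cycle }\mu.\tag{2.1}$$
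Indeed, if all cycles annihilate $\Phi$, then $(\delta_{\pi_1x},\dots,\delta_{\pi_mx})\mapsto\Phi(x)$ defines a $\mathbb Q$-linear map on the span of these tuples. An extension to all tuples of finitely supported rational measures gives the $g_j$.

**THEOREM 1.** *Let $\pi_1,\dots,\pi_m$ be surjective linear maps on $\mathbb R^n$, and let $\Phi:\mathbb R^n\to\mathbb R$ be real analytic. The following are equivalent.*

(a) *$\Phi\notin\mathcal W(\Pi)$.*

(b) *For each $\eta\in C_c^\infty(\mathbb R^n)$ there are $C,\varepsilon>0$ such that*
$$|I(\lambda\Phi;f_1,\dots,f_m)|\le C(1+|\lambda|)^{-\varepsilon}$$
*for all real $\lambda$ and all measurable $f_j$ with $|f_j|\le1$.*

(c) *For each ball $B$ there are $C,\varepsilon>0$ such that*
$$\Big|\Big\{x\in B:\Big|\Phi(x)-\sum_j g_j(\pi_jx)\Big|<\rho\Big\}\Big|\le C\rho^\varepsilon$$
*for all $\rho>0$ and all measurable real $g_j$.*

Let $\mathcal P_d$ denote the real polynomials of degree at most $d$, with a fixed norm. Set
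$$\|Q\|_\Pi=\operatorname{dist}(Q,\mathcal P_d\cap\mathcal W(\Pi)).$$
By (2.1), this seminorm is equivalent to $\max_i|\mu_i(Q)|$ for finitely many cycles $\mu_i$. Our main inequality is the following.

**THEOREM 2.** *Fix $\Pi$, $d$, and a bounded family of smooth functions supported in a common ball. There are $C,\varepsilon>0$ such that*
$$|I(Q;f_1,\dots,f_m)|\le C(1+\|Q\|_\Pi)^{-\varepsilon}$$
*for all $Q\in\mathcal P_d$, all $\eta$ in the family, and all measurable $f_j$ with $|f_j|\le1$.*

*Remark.* The exponent can be taken to depend only on $\Pi$ and $d$. By translation and a partition of unity, we may assume that $\eta$ is supported where a fixed cutoff equals 1. Expand $\eta$ in a Fourier integral and absorb the characters into $Q$.

*Proof of Theorem 1, assuming Theorem 2.* (a) $\Rightarrow$ (b). Let $\Phi_{k,x}$ be the term of degree $k$ in the Taylor series at $x$. Fix $x_0$. Suppose every cycle annihilated every $\Phi_{k,x_0}$. Then each analytic function $t\mapsto\mu(\Phi(x_0+t\,\cdot))$ would vanish identically, contrary to (a) and (2.1). Hence there are $k\ge1$ and a cycle $\mu$ with $|\mu(\Phi_{k,x})|\ge c>0$ for $x$ near $x_0$. We may assume that $\eta$ is supported there and that $|\lambda|$ is large.

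As in [11], use a smooth partition of unity at scale $\rho=|\lambda|^{-1/(k+1)}$ and rescale each piece to unit size. The phase becomes $Q=\lambda\sum_{l\le k}\rho^l\Phi_{l,x}$ plus a remainder. The remainder is bounded in $C^\infty$, and we absorb it into the cutoff. The space $\mathcal P_k\cap\mathcal W(\Pi)$ is dilation invariant, so it contains the homogeneous parts of its members. Therefore $\|Q\|_\Pi\ge c|\lambda|\rho^k=c/\rho$. Apply Theorem 2 and sum over the pieces.

(b) $\Rightarrow$ (c). This is standard. Choose nonnegative $\eta\in C_c^\infty(\mathbb R^n)$ and $\psi\in C_c^\infty(\mathbb R)$, equal to 1 on $B$ and on $[-1,1]$ respectively. We may take $\varepsilon<1$ in (b). The measure in question is at most
$$\int\psi\Big(\frac{\Phi-\sum g_j\circ\pi_j}{\rho}\Big)\eta\le C\int|\hat\psi(t)|\,|t/\rho|^{-\varepsilon}dt\le C'\rho^\varepsilon .$$

(c) $\Rightarrow$ (a). Suppose $\Phi=\sum g_j\circ\pi_j$, and fix $\theta>0$. Let $\Lambda_k\subset\mathbb R$ be the additive group generated by the monomials of degree at most $k$ in the entries of the $\pi_j$. Its rank $d_k$ grows at most polynomially. Thus $d_{k+1}\le(1+\theta/2)d_k$ for some $k$.

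Let $T$ be a large cube with respect to a basis of $\Lambda_k$; such sets are used in [13]. Let $T^*$ consist of $T-T$ and all coordinates of the vectors $\pi_jy$, $y\in(T-T)^n$. This set lies in a cube of comparable side in $\Lambda_{k+1}$. So we may fix $T$ with $\#T\ge2$ and $\#T^*\le(\#T)^{1+\theta}$.

By a union bound, for each $N$ there is $t\in[0,1]^N$ such that $|t\cdot y|\ge c(\#T^*)^{-N}$ for all nonzero $y\in(T^*)^N$. For a suitable constant $C$, the set
$$Z=\Big\{\frac1{CN}\sum_{l=1}^Nt_ly_l:\ y_l\in T^n\Big\}$$
lies in the ball of radius $1/2$ and has $(\#T)^{nN}$ points. Both $Z$ and each $\pi_jZ$ are $\rho$-separated, where $\rho=c'N^{-1}(\#T^*)^{-N}$.

Let $\tilde g_j$ equal $g_j(y)$ within distance $\rho/3$ of each $y\in\pi_jZ$, and zero elsewhere. These functions are measurable. We have $|\Phi-\sum\tilde g_j\circ\pi_j|\le C\rho$ on a $c\rho$-neighborhood of $Z$. For large $N$ this neighborhood has measure at least $c(\#T)^{nN}\rho^n\ge\rho^{2n\theta}$. Since $\theta$ was arbitrary, (c) fails. ∎

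**COROLLARY 3.** *Assume that the $\pi_j$ have real algebraic entries. A real polynomial $P$ has the power decay property* (b) *if and only if it is nondegenerate.*

*Proof.* We must show that a polynomial $P\in\mathcal W(\Pi)$ is degenerate. We use Theorem 2.2 of [4]: for surjective maps with rational entries, a polynomial annihilated by all cycles is degenerate.

Let $\mathbb K\subset\mathbb R$ be a number field containing the entries, and let $\tilde V=\mathbb K^n\otimes_{\mathbb Q}\mathbb R$. The $\pi_j$ induce maps $\tilde\pi_j$ on $\tilde V$ with rational entries. Let $\tilde P$ be the pullback of $P$ under the natural map $\tilde V\to\mathbb R^n$.

Every cycle for the $\tilde\pi_j$ supported in $\mathbb K^n$ annihilates $\tilde P$. The coincidences among the projections of the points of a cycle are rational linear conditions, so every cycle is a limit of such cycles. Hence $\tilde P=\sum p_j\circ\tilde\pi_j$ with polynomials $p_j$.

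Now $\mathbb K\otimes_{\mathbb Q}\mathbb R$ is a product of fields, and its natural map to $\mathbb R$ is the projection onto one factor. Restricting the identity to the corresponding summand of $\tilde V$ shows that $P$ is degenerate. ∎

*Remark.* Take $P(x)=x_2^2$ and $\pi_jx=x_1+t_jx_2+t_j^2x_3$. The operator $\partial_1\partial_3-\partial_2^2$ shows that $P$ is nondegenerate. Thus power decay holds for any number of algebraic $t_j$. For seven algebraically independent $t_j$, Aliev [1] proved that $P\in\mathcal W(\Pi)$. By Theorem 1, power decay then fails.

The rest of the paper proves Theorem 2.

## 3. ALGEBRAS AND CORRELATION

Fix $d$, and let $0<\delta\le1/2$. We write $X\gtrsim1$ for $X\ge\delta^C$ and $X\lesssim1$ for $X\le\delta^{-C}$.

Our functions come in families depending on $\delta$, on $Q$, and on auxiliary parameters. The word *bounded* always means bounded independently of these, and *smooth* means belonging to a bounded family in $C^\infty$. Constants may depend on such bounds, on $d$, and on the linear maps in use.

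A *test function* is a bounded Borel function with bounded support. If $H$ is a test function, we write
$$H\sim f\qquad\text{for}\qquad\Big|\int Hf\Big|\gtrsim1.$$
An *average* is an integral with respect to a measure of bounded total variation. We write $\mathcal C$ for complex conjugation, and $\Delta_vH(x)=H(x)\overline{H(x+v)}$.

An *algebra* $\mathcal A$ on a finite-dimensional real space $V$ is a collection of locally bounded families of functions, called admissible, with the following properties.

- Smooth families are admissible.
- Finite unions, products, conjugates and bounded translates of admissible families are admissible.
- A family is admissible if, on each ball, it lies in the weak\* closed convex hull of an admissible family.

We write $f\in\mathcal A$ when $f$ ranges over an admissible family. Thus membership is always uniform in the parameters, and it is preserved by averaging.

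Consider the algebra generated by given families. Locally, its members lie in closed convex hulls of products of a smooth function and boundedly many translates and conjugates of the generators. Hence, if $H\sim f$ for a member $f$, then $H$ correlates with one such product. We use this, and the corresponding fact for averages, without further comment.

Let $\mathcal F(\Pi)$ be the algebra generated by the functions $f\circ\pi$, with $f$ bounded and $\pi\in\Pi$.

We denote by $H^\#$ any function of the form
$$H^\#=\prod_k\mathcal C^{n_k}H(\cdot+z_k),\qquad\sum_k(-1)^{n_k}\ne0,$$
with boundedly many factors and bounded $z_k$. A function $(H^\#)^\#$ is again of this form. If $H=e(Q)$, then $H^\#=e(Q^\#)$, where $Q^\#=\sum(-1)^{n_k}Q(\cdot+z_k)$. The operator $Q\mapsto Q^\#$ is a nonzero integer multiple of the identity plus a bounded nilpotent operator, and it preserves $\mathcal P_d\cap\mathcal W(\Pi)$. Therefore
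$$\|Q\|_\Pi\le C\|Q^\#\|_\Pi.\tag{3.1}$$

**LEMMA 4.** *Let $\pi:V\to V'$ be onto, and let $\pi_*H$ be the integral of a test function $H$ over the fibers of $\pi$. If $(\pi_*H)^\#\sim f$, then $H^\#\sim f\circ\pi$ for some $H^\#$.*

*Proof.* Use one factor of $(\pi_*H)^\#$ to write the correlation as an integral over $V$. Write each other factor as $\int_{\ker\pi}\mathcal C^{n_k}H(x+z_k+y_k)\,dy_k$. The $y_k$ are bounded, so we may fix them. ∎

A *system* $(\mathcal A,\Pi)$ on $V$ consists of a sequence of algebras $\mathcal A=(\mathcal A_M)_{M\ge1}$ and a finite nonempty set $\Pi$ of linear maps on $V$. We usually suppress $M$, and constants may depend on it. The system *decays* if, for every sufficiently large $M$,
$$e(Q)\eta\sim f,\quad f\in\mathcal A_M\qquad\Longrightarrow\qquad\|Q\|_\Pi\lesssim1.$$
Here $Q\in\mathcal P_d$ and $\eta$ is a smooth test function. Decay is preserved if $\mathcal A$ is made smaller. It is also preserved if $\Pi$ is changed so as to have fewer cycles.

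Systems can be pulled back under linear surjections. The *join* of finitely many systems on one space consists of the algebra they generate and the union of their sets of maps. A system is *stable* if every join of finitely many of its pullbacks decays. Every such join is then stable too.

Theorem 2 is the statement that $(\mathcal F(\Pi),\Pi)$ decays.

## 4. $\mathcal S(L,\mathcal G)$

In this section we enlarge a stable system $(\mathcal G,\Pi)$ on $V$ and show that it remains stable. Informally, the new functions are products of ridge functions in which each factor can send its argument to any one of $M$ exits, with an error in $\mathcal G$. The subspace $L$ consists of linear forms which all exits must receive.

Let $L$ be a subspace of $V^*$. A *board over $L$* consists of a finite nonempty set $J$ and the following data. For each $j\in J$ we have a map $\pi_j\in\Pi$, with repetitions allowed, a linear map $\phi_j:V\to F_j$, and a finite set $S_j$. We also have forms $\beta_s\in V^*$ for $s\in S=\bigcup S_j$, and a set $S_0\subset\bigcap S_j$. We require:

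**(B1)** The maps $\phi_j$ and $(\beta_s)_{s\in S_j}$ factor through $\pi_j$. Every bounded function of $(\beta_s(x))_{s\in S_j}$ belongs to $\mathcal G$.

**(B2)** The forms $\beta_s$, $s\in S_0$, are a basis of $L$. Any two of the sets $J_s=\{j:s\in S_j\}$ are nested or disjoint.

Write the points of $E=\mathbb R^S\times\prod_jF_j^M$ as $a=(b,u)$. The *exit* $(j,l)\in J\times\{1,\dots,M\}$ is the coordinate projection $a\mapsto(b_{S_j},u_{j,l})$. An *exit product* is a function
$$p(a)=\prod_{j,l}p_{j,l}(b_{S_j},u_{j,l})$$
with bounded factors.

For a choice $\mathbf l=(l_j)_{j\in J}$ of exits, define $\iota_{\mathbf l}:V\to E$ by $b_s=\beta_s(x)$, $u_{j,l_j}=\phi_j(x)$, and $u_{j,l}=0$ for $l\ne l_j$. Let $\iota$ be any one of these maps. Put
$$E_0=\{a:b_{S_0}=0\},\qquad X=\{(x,a):a\in\iota x+E_0\}.$$
The space $X$ does not depend on the choice of $\iota$. A *kernel* is a test function $\kappa$ on $X$ such that:

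**(K1)** For each $\mathbf l$ and all bounded $(x,a)\in X$, the function $y\mapsto\kappa(x+y,a+\iota_{\mathbf l}y)$ belongs to $\mathcal G$.

**(K2)** $\kappa(x,a)=\prod_j\kappa_j(x,b_{S_j},u)$ with bounded factors.

A *switched function over $L$* is a function
$$f(x)=\int_{\iota x+E_0}\kappa(x,a)\,p(a)\,da.\tag{4.1}$$
Let $\mathcal S(L,\mathcal G)$ be the algebra generated by these functions, each generating family having a fixed board. We use this notation only when a board over $L$ exists, as it does for $L=0$. Taking $\kappa$ to be a member of $\mathcal G$ times a product of cutoffs shows that $\mathcal G\subset\mathcal S(L,\mathcal G)$.

The basis of $L$ may be changed freely, because every exit contains $b_{S_0}$. Translates and conjugates of switched functions are switched. So are pullbacks, after multiplication by a cutoff. A product of two switched functions over $L$ is switched over $L$: take the disjoint union of the boards, identify the two copies of $S_0$, and multiply the kernels.

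We need a form of the Cauchy–Schwarz inequality; compare [8]. Let $\Omega=\{0,1\}^{J\times\{1,\dots,M\}}$. Let $E^\square$ be the space of families $(a_\omega)_{\omega\in\Omega}$ in $E$ such that $a_\omega$ and $a_{\omega'}$ agree on the exit $(j,l)$ whenever $\omega$ and $\omega'$ differ only in the place $(j,l)$.

**LEMMA 5.** *Let $A$ be a test function on $E$ which correlates with an exit product. Then*
$$\int_{E^\square}\prod_{\omega\in\Omega}\mathcal C^{|\omega|}A(a_\omega)\gtrsim1.\tag{4.2}$$
*Let $A^*(a_0)$ be the integral of the factors with $\omega\ne0$, for fixed $a_0$. Then $A^*$ is an average of exit products. It is also an average of functions $\prod_{\omega\ne0}\mathcal C^{|\omega|}A(\cdot+h_\omega)$ with bounded $h_\omega\in E_0$.*

*Proof.* Treat the exits in turn. At each step, keep fixed all existing copies of the coordinates of the current exit. Apply the Cauchy–Schwarz inequality, duplicating every other variable. This removes all copies of the corresponding factor $p_{j,l}$. The final result is (4.2).

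The free variables of $E^\square$ are copies of coordinates of $E$. If $\omega_{j,l}=1$, the variables which $a_\omega$ shares with $a_0$ all belong to the exit $(j,l)$. Fixing the variables which do not occur in $a_0$ therefore gives an exit product. For the last assertion, put $h_\omega=a_\omega-a_0$. ∎

The next proposition is the step at which the cycles are used.

**PROPOSITION 6.** *If $(\mathcal G,\Pi)$ is stable, then $(\mathcal S(0,\mathcal G),\Pi)$ decays.*

*Proof.* **A symmetric system.** Choose nonzero cycles $\mu_i$ such that $\|Q\|_\Pi\le C\max_i|\mu_i(Q)|$. (If there are none, there is nothing to prove.) Write
$$\mu_i=\sum_{y\in Y_i}\operatorname{sgn}(y)\,\delta_{q_y},$$
with signs $\pm1$ and disjoint index sets $Y_i$. For each $\pi\in\Pi$ there is a sign-reversing involution $\sigma_\pi$ of $\bigcup Y_i$ which preserves each $Y_i$ and satisfies $\pi q_{\sigma_\pi y}=\pi q_y$.

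Let $\Sigma$ be the finite group generated by these involutions. Each $\tau\in\Sigma$ multiplies all signs by the same number $\operatorname{sgn}\tau$. Set
$$W=\{(x_\tau)\in V^\Sigma:\ \pi x_{\sigma_\pi\tau}=\pi x_\tau\text{ for all }\pi\in\Pi,\ \tau\in\Sigma\}.$$
Each map $x_\tau:W\to V$ is onto, since $W$ contains the constant families. Let $(\tilde{\mathcal G},\tilde\Pi)$ be the join of the pullbacks of $(\mathcal G,\Pi)$ under these maps. It decays by hypothesis. Note that $W$ does not depend on $M$.

The points $w_y=(q_{\tau y})_{\tau\in\Sigma}$ lie in $W$. Put $\tilde\mu_i=\sum_{y\in Y_i}\operatorname{sgn}(y)\delta_{w_y}$. Then
$$(x_\tau)_*\tilde\mu_i=(\operatorname{sgn}\tau)\,\mu_i.\tag{4.3}$$
In particular, $\tilde\mu_i$ is a cycle for $\tilde\Pi$.

Now let $M\ge\#\Sigma$ be sufficiently large. Assume that $e(Q)\eta\sim f$, with $f$ as in (4.1) and $L=0$. Apply Lemma 5 to $A(a)=\int e(Q(x))\eta(x)\kappa(x,a)\,dx$. This gives
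$$\int_{V^\Omega\times E^\square}\prod_{\omega}\mathcal C^{|\omega|}\big[e(Q(z_\omega))\,\eta(z_\omega)\,\kappa(z_\omega,a_\omega)\big]\gtrsim1.\tag{4.4}$$

**A linear map from $W$ to $V^\Omega\times E^\square$.** Form the multigraph on $\Sigma$ with an edge $\{\tau,\sigma_{\pi_j}\tau\}$ of color $j$ for each $j\in J$ and each such pair. Give the edges of color $j$ distinct labels $(j,l)$. Let $\mathbf l(\tau)$ list the labels of the edges at $\tau$.

Call $\omega\in\Omega$ *active* if it is the indicator of a set of edges whose boundary modulo 2 is $[1]+[\tau]$ for some $\tau=\tau(\omega)$. The vertex $\omega=0$ is active. Since $\operatorname{sgn}$ makes the graph bipartite, $(-1)^{|\omega|}=\operatorname{sgn}\tau(\omega)$.

Given $(x_\tau)\in W$, define $(z_\omega,a_\omega)$ as follows.

- If $\omega$ is active, with $\tau=\tau(\omega)$, let $z_\omega=x_\tau$, and let the $u$-coordinates be those of $\iota_{\mathbf l(\tau)}x_\tau$. Otherwise let $z_\omega=0$ and $u=0$.
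- For each $s$, let $b_s=\beta_s(x_{\tau(\omega')})$ if some active $\omega'$ differs from $\omega$ only in places with colors in $J_s$. Otherwise let $b_s=0$.

The second rule is unambiguous. Two choices $\omega',\omega''$ differ by a set of edges with colors in $J_s$ and boundary $[\tau(\omega')]+[\tau(\omega'')]$. This set contains a path between these two vertices. By (B1), $\beta_s(x_\tau)$ is constant along the path.

We check that $(a_\omega)\in E^\square$. Changing the place $(j,l)$ does not alter $b_{S_j}$, by the second rule. The coordinate $u_{j,l}$ can be nonzero only when $\omega$ is active and $\tau(\omega)$ is an endpoint of the edge $(j,l)$. Changing that place then gives an active vertex belonging to the other endpoint, where $\phi_j(x_\tau)$ has the same value.

**Restriction.** By Fubini's theorem, we can restrict the integrand of (4.4) to a bounded translate of this linear map, and insert a smooth cutoff on $W$, so that the resulting integral over $W$ has modulus $\gtrsim1$.

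If $\omega$ is active, then $a_\omega=\iota_{\mathbf l(\tau)}x_\tau$ up to translation. By (K1), its kernel factor is a member of $\mathcal G$ evaluated at $x_\tau$.

If $\omega$ is not active, then $z_\omega$ and $u$ are constant. By (K2), its kernel factor is a product of bounded functions of the $b_{S_j}$. For fixed $j$, the sets $J_s$, $s\in S_j$, are nested. If the second rule finds an active $\omega'$ for some of them, take the smallest such set. The same $\omega'$ serves for all the larger ones. Thus $b_{S_j}$ is a function of $(\beta_s(x_\tau))_{s\in S_j}$ for a single $\tau$. By (B1), this factor also belongs to $\tilde{\mathcal G}$.

Up to a constant, the restricted phase is
$$\tilde Q=\sum_{\omega\text{ active}}\operatorname{sgn}\tau(\omega)\;Q(x_{\tau(\omega)}+z^0_\omega),$$
with bounded $z_\omega^0$. Since $(\tilde{\mathcal G},\tilde\Pi)$ decays, $|\tilde\mu_i(\tilde Q)|\lesssim1$. By (4.3), $\tilde\mu_i(\tilde Q)=\mu_i(Q^\#)$, where $Q^\#=\sum_{\omega\text{ active}}Q(\cdot+z_\omega^0)$. The result follows from (3.1). ∎

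To pass to general $L$ we need two more lemmas. The first produces a function which has the structure of the board and is also built from translates of a given test function.

**LEMMA 7.** *Suppose that a test function $H$ correlates with a switched function over $L$. Then there is a test function $g\in\mathcal S(L,\mathcal G)$ such that $H\sim g$, and $g$ is an average of functions $H^\#\gamma$ with $\gamma\in\mathcal G$.*

*Proof.* Let $A$ be the integral of $H(x)\kappa(x,a)$ over the fibers of $X\to E$. It correlates with an exit product. Set
$$g(x)=\int_{E_0}\kappa(x,\iota x+a)\,A^*(\iota x+a)\,da.$$
By Lemma 5, $g\in\mathcal S(L,\mathcal G)$ and $\int Hg=\int AA^*\gtrsim1$. For $a\in E_0$ we have
$$A(\iota x+a)=\int_{L^\perp}H(x+y)\,\kappa(x+y,\iota x+a)\,dy.$$
Insert this into the second description of $A^*$ in Lemma 5. By (K1), every kernel factor belongs to $\mathcal G$ as a function of $x$. The translates of $H$ form a function $H^\#$, because $\sum_{\omega\ne0}(-1)^{|\omega|}=-1$. ∎

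**LEMMA 8.** *Let $g\in\mathcal S(L,\mathcal G)$, $v\notin L^\perp$ and $\mathcal G'\supset\mathcal G$. Let $\gamma_h\in\mathcal G'$ be jointly Borel in $(h,x)$ and zero for $h$ outside a bounded interval. Then*
$$x\mapsto\int g(x+hv)\,\gamma_h(x)\,dh$$
*belongs to $\mathcal S(L\cap v^\perp,\mathcal G')$.*

*Proof.* The operation is linear and weak\* continuous in $g$, so we may assume that $g$ has the form (4.1). Choose the basis of $L$ so that $\beta_s(v)=1$ for one $s\in S_0$, while the other basis forms vanish at $v$. Remove $s$ from $S_0$, but keep it in every $S_j$. This gives a board over $L\cap v^\perp$.

The function in question has the form (4.1) on this board, with kernel
$$\kappa(x+hv,a)\,\gamma_h(x),\qquad h=b_s-\beta_s(x).$$
Translation by $(y,\iota_{\mathbf l}y)$ leaves $h$ unchanged, so (K1) holds with $\mathcal G'$. Condition (K2) holds because $s$ lies in every $S_j$. ∎

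**THEOREM 9.** *If $(\mathcal G,\Pi)$ is stable, then so is the join of the systems $(\mathcal S(L_i,\mathcal G),\Pi)$, $i=1,\dots,p$.*

*Proof.* We use induction on $r=\max\dim L_i$. A join of pullbacks of such a system is contained in a system of the same kind, with the same maps and the same $r$. So it suffices to prove decay. The case $r=0$ is Proposition 6.

Let $r\ge1$. We may assume that the $L_i$ are distinct and that $\dim L_1=r$. We use a second induction on the number of $L_i$ of dimension $r$, for all stable $(\mathcal G,\Pi)$ at once.

Put $K=p+d$. For $k<p$ choose $v_k\in L_{k+1}^\perp\setminus L_1^\perp$. This is possible because $L_1\not\subset L_{k+1}$. For $p\le k\le K$ choose any $v_k\notin L_1^\perp$. Define
$$\mathcal G_0=\mathcal G,\qquad\mathcal G_k=\mathcal S(L_1\cap v_k^\perp,\mathcal G_{k-1}).$$
By the induction on $r$, each $(\mathcal G_k,\Pi)$ is stable.

Suppose $e(Q)\eta\sim f_1\cdots f_p$, with $f_i$ switched over $L_i$. Apply Lemma 7 to $H=e(Q)\eta f_2\cdots f_p$. We obtain $g\in\mathcal S(L_1,\mathcal G)$ with $H\sim g$.

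We now remove $f_2,\dots,f_p$ by differencing. If $f$ has the form (4.1) and $v\in L^\perp$, then
$$f(x+tv)=\int_{E_0}\kappa(x+tv,\iota x+a)\,p(\iota x+a)\,da.$$
The factor $p$ does not depend on $t$, and the kernel factor belongs to $\mathcal G$ as a function of $x$. Suppose that a test function $G$ correlates with $f\gamma$, where $\gamma\in\mathcal G$. Replace $x$ by $x+tv$, average over $t\in[0,1]$, fix $a$, and apply the Cauchy–Schwarz inequality in $x$ to remove $p$. We find that $\Delta_{hv}G$ correlates with a member of $\mathcal G$ for all $h$ in a bounded set of measure $\gtrsim1$. The same is true for $f=1$ and any $v$.

Apply this successively with $v_1,\dots,v_K$, starting from $G=ge(Q)$. Since $K>d$, the phase disappears. We obtain
$$\Big|\iint\Delta_{h_1v_1}\cdots\Delta_{h_Kv_K}g(x)\,\gamma_h(x)\,dh\,dx\Big|\gtrsim1,\tag{4.5}$$
where $\gamma_h\in\mathcal G$ vanishes for $h$ outside a bounded set. The iterated difference depends continuously on $h$ in $L^1$. So we may take $\gamma_h$ to be a step function of $h$.

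Define
$$T_k[g,\gamma](x)=\int_{\mathbb R^k}\gamma_h(x)\prod_{\omega\in\{0,1\}^k\setminus\{0\}}\mathcal C^{|\omega|}g\Big(x+\sum_i\omega_ih_iv_i\Big)\,dh,$$
with $T_0[g,\gamma]=\gamma$. Then
$$T_k[g,\gamma](x)=\int_{\mathbb R}\overline{g(x+hv_k)}\;T_{k-1}[\Delta_{hv_k}g,\gamma_{(\cdot,h)}](x)\,dh.$$
Since $\mathcal S(L_1,\mathcal G)$ is an algebra, Lemma 8 and induction on $k$ give $T_k[g,\gamma]\in\mathcal G_k$.

By (4.5), $g\sim T_K[g,\gamma]$. Expand the function $g$ on the left as in Lemma 7. It follows that some $H^\#$ correlates with a member of $\mathcal G_K$. Thus $e(Q^\#)\eta^\#$ correlates with a member of the join of $\mathcal S(0,\mathcal G_K)$ and the $\mathcal S(L_i,\mathcal G_K)$, $i\ge2$. This join has one fewer subspace of dimension $r$, so it decays. We conclude with (3.1). ∎

## 5. $\mathcal B(v_1,\dots,v_K)$

It remains to produce switched functions from arbitrary ones. Let $v_1,\dots,v_K\in V$ be nonzero. We say that $f\in\mathcal B(v_1,\dots,v_K)$ if $f(x+\sum t_kv_k)$ belongs to the algebra on $V\times\mathbb R^K$ generated by the bounded functions which are independent of at least one $t_k$. This defines an algebra, with the following elementary properties.

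- It contains the bounded functions which are invariant along some $v_k$.
- It contains all $e(Q)$, $Q\in\mathcal P_d$, if $K>d$.
- If $\pi$ is onto and no $\pi v_k$ is zero, pullback maps $\mathcal B(\pi v_1,\dots,\pi v_K)$ into $\mathcal B(v_1,\dots,v_K)$. On test functions, $\pi_*$ maps the second algebra into the first.
- $\mathcal B(v)$ is contained in $\mathcal F(\{V\to V/\mathbb Rv\})$.

Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$ of integral 1, and let $\nu=\chi*\chi(-\,\cdot)$. The *dual function* of a test function $H$ is
$$\mathcal DH(x)=\int\prod_{\omega\in\{0,1\}^K\setminus\{0\}}\mathcal C^{|\omega|}H\Big(x+\sum_k\omega_kh_kv_k\Big)\prod_k\nu(h_k)\,dh.$$
It is an average of functions $H^\#$. Evaluating at $x+\sum t_kv_k$ and substituting $h_k=t_k'-t_k$ shows that $\mathcal DH\in\mathcal B(v_1,\dots,v_K)$.

If $K\ge2$ and $\mathcal D'$ is the dual function for $v_2,\dots,v_K$, then
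$$\mathcal DH(x+tv_1)=\int\overline{H(x+hv_1)}\;\mathcal D'(\Delta_{(h-t)v_1}H)(x+tv_1)\,\nu(h-t)\,dh.\tag{5.1}$$

The number $N(H)=\int H\,\mathcal DH$ is nonnegative. It is the integral over $x$ of the $2^K$th power of the box norm of $t\mapsto H(x+\sum t_kv_k)$, taken with respect to $\prod\chi(t_k)\,dt_k$.

**LEMMA 10.** *Let $K\ge2$, and let $H$ correlate with a member of $\mathcal B(v_1,\dots,v_K)$.*

(i) *We have $H\sim\mathcal DH$. In particular, $\int|\mathcal DH|^2\gtrsim1$.*

(ii) *Suppose that $\xi\in V^*$ satisfies $\xi(v_1)=1$ and $\xi(v_k)=0$ for $k\ge2$. Then there is a bounded $c$ with the following property. If $P$ is the projection along $v_1$ onto $\{\xi=c\}$ and $G=H\cdot\overline{H\circ P}$, then $G\sim\mathcal D'G$.*

*Proof.* (i) Substitute $x+\sum t_kv_k$ for $x$ and integrate against $\prod\chi(t_k)$. We may replace the member of $\mathcal B$ by a smooth function times a product of $K$ bounded functions, the $k$th being independent of $t_k$. Expand the smooth function in characters. Since $K\ge2$, a character can be absorbed into the product. Now $K$ applications of the Cauchy–Schwarz inequality give $N(H)\gtrsim1$.

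(ii) Let $N'$ be associated with $\mathcal D'$. The form $\xi$ is constant on each cube occurring in $N'$. Substituting $h=c-\xi(x)$ therefore gives
$$N(H)=\int\nu(h)N'(\Delta_{hv_1}H)\,dh\le C\int N'(\Delta_{hv_1}H)\,dh=C\int N'(H\cdot\overline{H\circ P_c})\,dc.$$
Only bounded $c$ contribute. ∎

For the next two results, let $K\ge2$ and $\mathcal B=\mathcal B(v_1,\dots,v_K)$. Let $\mathcal B^-$ be generated by
$$\mathcal B(v_2,v_3,\dots,v_K)\quad\text{and}\quad\mathcal B(v_1,v_3,\dots,v_K).$$
Write $V=U\oplus F$, where $F=\operatorname{span}\{v_1,v_2\}$, with points $(w,u)$. Every bounded function invariant along $v_1$ or along $v_2$ belongs to $\mathcal B^-$. In particular, so does every bounded function of $w$.

A function $\kappa(w,u_1,\dots,u_k)$ on $U\times F^k$ is *separately in* $\mathcal B^-$ if it belongs to $\mathcal B^-$ as a function of each pair $(w,u_l)$, the other variables being fixed and bounded.

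**LEMMA 11.** *Let $H$ correlate with a member of $\mathcal B$. Then there are $g_1,g_2\in\mathcal B$, and a test function $\kappa$ separately in $\mathcal B^-$, such that for some $H^\#$,*
$$\Big|\int H^\#(w,u_1+u_2)\,g_1(w,u_1)\,g_2(w,u_2)\,\kappa(w,u_1,u_2)\Big|\gtrsim1.$$

*Proof.* Put $H_1=\mathcal DH$ and $H_2=\mathcal DH_1$. Both belong to $\mathcal B$. Two applications of Lemma 10(i) give $\int|H_2|^2\gtrsim1$.

On $U\times F^2$, let $\varrho(w,u_1,u_2)=(w,u_1+u_2)$. Define $\iota_1(w,u)=(w,u,0)$ and $\iota_2(w,u)=(w,0,u)$. Write
$$u_1=\alpha_1v_1+\alpha_1'v_2,\qquad u_2=\alpha_2'v_1+\alpha_2v_2.$$
If $v_1$ and $v_2$ are parallel, omit the primed coordinates.

Let $\mathcal B_1,\mathcal D_1$ refer to the directions $\iota_1v_k$, $k\ne2$. Let $\mathcal B_2,\mathcal D_2$ refer to the directions $\iota_2v_k$, $k\ne1$. Let $\Psi_0$ be $H_2\circ\varrho$ times a fixed nonzero smooth cutoff in $u_2$.

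The function $\Psi_0$ belongs to the algebra obtained by adding the direction $\iota_2v_2$ to those of $\mathcal B_1$. It correlates with its own conjugate. Apply Lemma 10(ii) with $\xi=\alpha_2$. We obtain a map $P_2$, which sets $\alpha_2$ equal to a constant, such that
$$\Psi_1=\mathcal D_1(\Psi_0\cdot\overline{\Psi_0\circ P_2})$$
satisfies $\int|\Psi_1|^2\gtrsim1$.

Now add the direction $\iota_1v_1$ to those of $\mathcal B_2$. The resulting algebra contains $\Psi_0$. It also contains $\Psi_0\circ P_2$, which is invariant along $\iota_2v_2$. Hence it contains $\Psi_1$. Apply Lemma 10(ii) again, with $\xi=\alpha_1$. We obtain a map $P_1$, which sets $\alpha_1$ equal to a constant, such that
$$\Big|\int\Psi_1\cdot\overline{\Psi_1\circ P_1}\cdot\Psi_2\Big|\gtrsim1,\qquad\Psi_2=\mathcal D_2(\Psi_1\cdot\overline{\Psi_1\circ P_1}).\tag{5.2}$$

We claim that $\Psi_2$ is separately in $\mathcal B^-$. For fixed $u_1$ it is a dual function for $v_2,\dots,v_K$. For fixed $u_2$, the function $\Psi_1$ is a dual function for $v_1,v_3,\dots,v_K$, and $\Psi_1\circ P_1$ is invariant along $v_1$. Since $\Psi_2$ is an average of products of translates and conjugates of these two functions, the claim follows.

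Expand the first two factors of (5.2) using the definition of $\Psi_1$, and fix the averaging variables. Apart from $\Psi_2$ and smooth functions, we obtain $H_2^\#\circ\varrho$ times translates and conjugates of
$$H_2\circ\varrho\circ P_2,\qquad H_2\circ\varrho\circ P_1,\qquad H_2\circ\varrho\circ P_2\circ P_1.$$
A factor of the third kind is independent of $\alpha_1$ and $\alpha_2$, so it is separately in $\mathcal B^-$.

A factor of the first kind has the form $H_2((w,u_1)+\alpha_2'v_1+z)$. By (5.1), it is an average of products of two functions. One is a translate of $\overline{H_1}$ evaluated at $(w,u_1)$, and we put it into $g_1$. The other belongs to $\mathcal B(v_2,\dots,v_K)$ for fixed $u_2$ and is independent of $\alpha_2$. It is therefore separately in $\mathcal B^-$, and we put it into $\kappa$. Factors of the second kind are treated symmetrically.

Finally, $H_2^\#$ is an average of functions $H^\#$. Fixing all averaging variables proves the lemma. ∎

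**PROPOSITION 12.** *Let $H$ correlate with a member of $\mathcal B$. For every $M$, some $H^\#$ correlates with a switched function over $F^\perp$ for the system $(\mathcal B^-,\{\mathrm{id}\})$.*

*Proof.* We show that for each $k\ge2$,
$$\Big|\int H^\#(w,u_1+\dots+u_k)\prod_{l=1}^kg_l(w,u_l)\;\kappa(w,u_1,\dots,u_k)\Big|\gtrsim1,\tag{5.3}$$
with $g_l\in\mathcal B$ and with a test function $\kappa$ separately in $\mathcal B^-$. The case $k=2$ is Lemma 11.

Given (5.3), integrate all factors other than $g_k$ over $u_1,\dots,u_{k-1}$. The result correlates with $g_k$. Apply Lemma 11 to it, and then Lemma 4. This replaces $u_k$ by $u_k+u_{k+1}$ and gives (5.3) for $k+1$. The new $\kappa$ has the form
$$\kappa^\#(w,u_1,\dots,u_{k-1},u_k+u_{k+1})\;\kappa'(w,u_k,u_{k+1}),$$
which is separately in $\mathcal B^-$.

Take $k=M+1$. Use the board in which $J$ has one element, $\phi$ is the projection onto $F$, and $S=S_0$ indexes the coordinates of $w$. Substitute $u_{M+1}=\phi(x)-\sum_{l\le M}u_l$. Take $g_{M+1}\kappa$ as the kernel and $g_1\cdots g_M$ as the exit product. The translations in (K1) change only $w$ and one $u_l$ with $l\le M$, so (K1) holds. The other conditions are immediate. ∎

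*Proof of Theorem 2.* We prove that $(\mathcal F(\Pi),\Pi)$ decays, on spaces of every dimension, by induction on the largest rank $R$ in $\Pi$.

If $R=0$, then $\|Q\|_\Pi$ is comparable to the largest nonconstant coefficient of $Q$. The assertion is the van der Corput estimate
$$\Big|\int e(Q)\eta\Big|\le C(1+\|Q\|_\Pi)^{-1/d}$$
for $d\ge1$ and smooth test functions $\eta$; see [16].

Let $R\ge1$. Say that a system has *type $K$* if it is a finite join of systems of the following two kinds:

- $(\mathcal F(\{\pi\}),\{\pi\})$, where $\pi$ has rank less than $R$;
- pullbacks of $(\mathcal B(v_1,\dots,v_k),\{\mathrm{id}\})$ from $\mathbb R^R$, where $1\le k\le K$.

We claim that all systems of type $K$ decay. A join of pullbacks of such a system again has type $K$, so they will also be stable.

For $K=1$ the claim follows from the induction on $R$, since $\mathcal B(v)$ is contained in the algebra belonging to a quotient of dimension $R-1$.

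Let $K\ge2$, and consider a system of type $K$ with maps $\Pi'$. Replace each algebra $\mathcal B$ having $K$ directions by the corresponding $\mathcal B^-$. This gives a system $(\mathcal G,\Pi')$ of type $K-1$, which is stable by induction on $K$.

Suppose $e(Q)\eta$ correlates with a product of members of the original algebras. Treat in turn each factor $f\circ\pi$ having $K$ directions. Let $H$ be the product of $e(Q)\eta$ and all the other factors, so that $\pi_*H\sim f$. By Proposition 12 and Lemma 4, we may replace $f$ by a switched function, at the cost of replacing $H$ by $H^\#$. Every other factor remains in its own algebra.

At the end, $e(Q^\#)\eta^\#$ correlates with a member of a join of algebras $\mathcal S(L_i,\mathcal G)$. The subspaces $L_i$ do not depend on $M$, and $M$ was arbitrary. Theorem 9 and (3.1) give $\|Q\|_{\Pi'}\lesssim1$. This proves the claim.

Finally, suppose that $e(Q)\eta\sim\prod f_j\circ\pi_j$, with all ranks at most $R$. Combining maps with equal kernels does not alter the cycles, so assume that the kernels are distinct.

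Let $\pi_j$ have rank $R$. For each $i\ne j$, choose a vector in $\ker\pi_i\setminus\ker\pi_j$, as in Proposition 1 of [3]. Add further vectors outside $\ker\pi_j$ to obtain $v_1,\dots,v_K$, with $K=m+d$. Then
$$H=e(Q)\,\eta\prod_{i\ne j}f_i\circ\pi_i\in\mathcal B(v_1,\dots,v_K).$$
Since $(\pi_j)_*H\sim f_j$, we have $\int|(\pi_j)_*H|^2\gtrsim1$. So we may replace $f_j$ by the conjugate of $(\pi_j)_*H$, which belongs to $\mathcal B(\pi_jv_1,\dots,\pi_jv_K)$.

Do this successively for every map of rank $R$. We arrive at a system of type $K$ with the maps $\Pi$. Therefore $\|Q\|_\Pi\lesssim1$.

We have shown that $|I(Q;f_1,\dots,f_m)|\ge\delta$ implies $\|Q\|_\Pi\le\delta^{-C}$ for $0<\delta\le1/2$. This is Theorem 2. ∎

## REFERENCES

1. R. A. Aliev, A counterexample to a smoothness problem for sums of ridge functions, arXiv:2612.10456.
2. R. A. Aliev and V. E. Ismailov, A representation problem for smooth sums of ridge functions, *J. Approx. Theory* **257** (2020), 105448.
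3. M. D. Buhmann and A. Pinkus, Identifying linear combinations of ridge functions, *Adv. Appl. Math.* **22** (1999), 103–118.
4. M. Christ, Bounds for multilinear sublevel sets via Szemerédi's theorem, arXiv:1107.2350.
5. M. Christ, Multilinear oscillatory integrals via reduction of dimension, arXiv:1107.2352.
6. M. Christ, X. Li, T. Tao, and C. Thiele, On multilinear oscillatory integrals, nonsingular and singular, *Duke Math. J.* **130** (2005), 321–351.
7. M. Christ and D. Oliveira e Silva, On trilinear oscillatory integrals, *Rev. Mat. Iberoam.* **30** (2014), 667–684.
8. D. Conlon, H. Hàn, Y. Person, and M. Schacht, Weak quasi-randomness for uniform hypergraphs, *Random Structures Algorithms* **40** (2012), 1–38.
9. D. Dong, D. Maldague, and D. Villano, Special cases of power decay in multilinear oscillatory integrals, arXiv:1904.05428.
10. W. T. Gowers, A new proof of Szemerédi's theorem, *Geom. Funct. Anal.* **11** (2001), 465–588.
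11. M. Greenblatt, Simply nondegenerate multilinear oscillatory integral operators with smooth phase, *Math. Res. Lett.* **15** (2008), 653–660.
12. V. E. Ismailov, On the representation by linear superpositions, *J. Approx. Theory* **151** (2008), 113–125.
13. S. Konyagin and I. Łaba, Distance sets of well-distributed planar sets for polygonal norms, *Israel J. Math.* **152** (2006), 157–179.
14. F. Manners, True complexity and iterated Cauchy–Schwarz, arXiv:2109.05731.
15. A. Pinkus, "Ridge Functions," Cambridge Univ. Press, Cambridge, 2015.
16. E. M. Stein and S. Wainger, Oscillatory integrals related to Carleson's theorem, *Math. Res. Lett.* **8** (2001), 789–800.
17. T. Tao, A quantitative ergodic theory proof of Szemerédi's theorem, *Electron. J. Combin.* **13** (2006), R99.
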